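\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\dK}{d_{Kol}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the Berry--Esseen bound for the moment estimator
of the fractional Ornstein--Uhlenbeck model with fixed step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the solution of $\dif X_t=-\theta X_t\,\dif t+\dif B^H_t$, $X_0=0$, with
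$H\in(0,\frac34)$, sampled at $n$ times a fixed distance apart. Tang, Li, Yang, Yi
and Chen (2025) showed that the moment estimator of $\theta$ is asymptotically normal
at the Kolmogorov rate $\max(n^{-1/2},n^{4H-3})$. We give a short, self-contained
proof which uses no analysis on Wiener space. After diagonalizing the covariance
matrix of the sample, we need only two trace estimates and Taylor's formula. The same
argument recovers their extension to more general Gaussian noises for $H<\frac12$.
For $H\in(\frac12,\frac34)$ it shows that the rate in that extension must be
corrected to $n^{2H-3/2}$. We use ideas from Bierm\'e, Bonami, Nourdin and Peccati
(2012) and from Sottinen and Viitasaari (2018).
\end{abstract}

\noindent\textit{Keywords:} Fractional Ornstein--Uhlenbeck process; Berry--Esseen
bound; moment estimator; Gaussian quadratic form; sub-fractional Brownian motion.

\smallskip
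\noindent\textit{AMS Subject Classification:} 62M09, 60G22, 60F05.

\section{Introduction and main results}\label{sec1}

Let $B^H$ be a fractional Brownian motion (fBm) with known Hurst index $H$, that is,
a continuous centered Gaussian process with covariance
$R^B(s,t)=\frac12(|s|^{2H}+|t|^{2H}-|t-s|^{2H})$. For $\theta>0$, the fractional
Ornstein--Uhlenbeck process solves
\begin{equation}\label{fou}
\dif X_t=-\theta X_t\,\dif t+\dif B^H_t,\qquad X_0=0.
\end{equation}
Its variance tends to $a=g(\theta)$, where $g(y)=H\Gamma(2H)y^{-2H}$. Given a fixed
step size $h>0$, one therefore estimates $\theta$ by
\begin{equation}\label{est}
\hat\theta_n=g^{-1}\Big(\frac1n\sum_{j=1}^nX_{jh}^2\Big)
=\Big(\frac1{H\Gamma(2H)n}\sum_{j=1}^nX_{jh}^2\Big)^{-\frac1{2H}},
\end{equation}
with the convention $g^{-1}(0)=+\infty$.

Haress and Hu \cite{HH21} proved a central limit theorem for estimators of this type.
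Rates in the Wasserstein and total variation distances for the empirical second
moment at fixed step size are due to Es-Sebaiy and Viens \cite{EV19} and to Douissi,
Es-Sebaiy and Viens \cite{DEV19}. Our subject is the following bound of Tang, Li,
Yang, Yi and Chen \cite[Theorem 1.1]{TLYYC} in the Kolmogorov distance
$\dK(\xi,\eta)=\sup_{z\in\R}|P(\xi\le z)-P(\eta\le z)|$. Here $\rho_0$ is the
covariance function of the stationary fractional Ornstein--Uhlenbeck process, see
Section~\ref{sec2}.

\begin{theorem}\label{th1}
Let $H\in(0,\frac34)$ and $\theta,h>0$. Put
\[
\sigma_B^2=2\sum_{k\in\mathbb Z}\rho_0^2(kh)<\infty,\qquad
\sigma_1^2=\frac{\theta^2\sigma_B^2}{4H^2a^2},\qquad
\mathcal N\sim N(0,\sigma_1^2).
\]
Then for every $n\ge1$,
\begin{equation}\label{main}
\dK\big(\sqrt n(\hat\theta_n-\theta),\mathcal N\big)\le C_{\theta,H,h}\times
\begin{cases}
n^{-1/2},& H\in(0,\frac58],\\
n^{4H-3},& H\in(\frac58,\frac34).
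\end{cases}
\end{equation}
\end{theorem}

The only earlier proof that we know is the one in \cite{TLYYC}. It treats the
centered sum of squares as an element of the second Wiener chaos. The third and
fourth cumulants are bounded in the stationary case by results of \cite{BBNP12}, and
carried over to $X$ by hypercontractivity. The normal approximation then comes from
the optimal fourth moment theorem of Nourdin and Peccati \cite{NP15}, which rests on
Malliavin calculus and Stein's method. Finally, a lemma proved separately on five
ranges of $z$ passes to $\hat\theta_n$. The recent high-frequency bounds of Es-Sebaiy
and Chen \cite{EC26} follow the same scheme.

Our first aim is to prove Theorem~\ref{th1} without these tools. We make three
changes.
\begin{enumerate}
\item In an eigenbasis of the covariance matrix, $\sum_jX_{jh}^2$ is a sum of
\emph{independent} variables. Its distance to a normal law is controlled by the trace
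of the cube of that matrix, and no fourth cumulant appears.
\item We compare $X$ with the stationary process at the level of covariance matrices,
where the triangle inequality suffices.
\item The bias, the error in the variance and the nonlinearity of $g$ are handled
together, by one Taylor expansion on one interval.
\end{enumerate}
The proof distinguishes no cases in $H$. It uses two standard lemmas, and both are
proved in a few lines in the Appendix.

The ingredients are not new in themselves. Diagonalizing a Gaussian quadratic form is
classical. Viitasaari \cite{V15} uses it for quadratic variations, although his
Berry--Esseen bound goes through a fourth moment theorem and involves the largest
eigenvalue, which is too large to give \eqref{main} when $H>\frac12$. Neufcourt and
Viens \cite{NV16} showed that the third moment governs the rate for stationary
sequences. Inequality \eqref{amgm} below is, up to a constant, that of
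\cite[Proposition 6.3]{BBNP12}. The variance computation in Lemma~\ref{lemT} is the
usual one, as in \cite{TLYYC}. The use of the monotonicity of $g$ to rewrite the
distribution function of the estimator comes from \cite{SV18,CZ21}.

Our second aim is to treat, by the same argument, the model
\begin{equation}\label{ou2}
\dif Z_t=-\theta Z_t\,\dif t+\dif G_t,\qquad Z_0=0,
\end{equation}
under the following condition, an integrated form of those in \cite{CZ21,TLYYC}.

\begin{hyp}\label{hyp}
$G$ is a continuous centered Gaussian process whose covariance $R$ satisfies, for a
constant $C_G$ and all $s,t\ge0$,
\[
R(s,t)-R^B(s,t)=\int_0^t\!\!\int_0^s\psi(u,v)\,\dif u\,\dif v,
\qquad |\psi(u,v)|\le C_G\,(uv)^{H-1}.
\]
\end{hyp}

Hypothesis 1.6 of \cite{TLYYC} implies this one: take
$\psi=\partial_s\partial_t(R-R^B)$ and integrate twice, noting that $R-R^B$ vanishes
on the axes. So does Hypothesis 1.8 of \cite{TLYYC}. It bounds $|\psi|$ by a
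combination of $(u+v)^{2H-2}$ and $(u^{2H'}+v^{2H'})^{K-2}(uv)^{2H'-1}$, with $K<2$
and $H'K=H$, and each of these is at most $(uv)^{H-1}$ because $x+y\ge\sqrt{xy}$.

\begin{example}\label{sub}
For sub-fractional Brownian motion,
$R(s,t)-R^B(s,t)=\frac12\big(s^{2H}+t^{2H}-(s+t)^{2H}\big)$. Hypothesis~\ref{hyp}
holds with $\psi(u,v)=-H(2H-1)(u+v)^{2H-2}$.
\end{example}

\begin{theorem}\label{th2}
Let $G$ satisfy Hypothesis~\ref{hyp}, and define $\hat\theta_n$ by \eqref{est} with
$Z$ in place of $X$. Then, with $\mathcal N$ as in Theorem~\ref{th1}, for every
$n\ge1$,
\[
\dK\big(\sqrt n(\hat\theta_n-\theta),\mathcal N\big)\le C_{\theta,H,h,C_G}\times
\begin{cases}
n^{-1/2},& H\in(0,\frac12),\\
n^{2H-3/2},& H\in(\frac12,\frac34).
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{th3}
In Theorem~\ref{th2}, let $G$ be sub-fractional Brownian motion with
$H\in(\frac12,\frac34)$. Then there is $c>0$ such that, for all large $n$,
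\[
\dK\big(\sqrt n(\hat\theta_n-\theta),\mathcal N\big)\ge c\,n^{2H-3/2}.
\]
\end{theorem}

\begin{remark}
The case $H<\frac12$ of Theorem~\ref{th2} recovers \cite[Theorem 1.7]{TLYYC}. For
$H\in(\frac12,\frac34)$, Theorem 1.9 and Corollary 1.10 of \cite{TLYYC} assert the
rate \eqref{main} for a class of noises that contains Example~\ref{sub}. In this
range $2H-\frac32>\max(-\frac12,4H-3)$, so by Theorem~\ref{th3} those two statements
do not hold as written. The cause is the bias of the empirical second moment, for
which an upper bound of the matching order was already given in \cite{DEV19}.
Theorem~\ref{th1} is not affected.
\end{remark}

Section~\ref{sec2} fixes notation and states the two lemmas. Section~\ref{sec3}
proves Theorem~\ref{th1}, and Section~\ref{sec4} proves Theorems~\ref{th2}
and~\ref{th3}. The Appendix contains the proofs of the two lemmas.

\section{Preliminaries}\label{sec2}

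From now on $H\in(0,\frac34)$. The constants $C$, and those implied by $O(\cdot)$,
depend only on $\theta,H,h$, and in Section~\ref{sec4} also on $C_G$. We write
$N,N_1,N_2,\dots$ for independent standard normal variables and $\Phi$ for their
distribution function. Set
\[
\beta=\min\big(2-2H,\tfrac34\big)\in\big(\tfrac12,\tfrac34\big],
\qquad \eps_n=n^{1-2\beta}=\max\big(n^{-1/2},n^{4H-3}\big).
\]
Thus $\eps_n$ is the rate in \eqref{main}.

Extend $B^H$ to a two-sided fBm and put
\begin{equation}\label{Y}
Y_t=\int_{-\infty}^te^{-\theta(t-u)}\,\dif B^H_u
=\int_0^\infty\theta e^{-\theta u}\,(B^H_t-B^H_{t-u})\,\dif u .
\end{equation}
The solution of \eqref{fou} is
$X_t=\int_0^te^{-\theta(t-u)}\dif B^H_u=Y_t-e^{-\theta t}Y_0$. The following facts
are well known, see \cite{CKM03} for the decay.

\begin{lemma}\label{lemY}
The process $Y$ is stationary, and $\rho_0(t)=\E(Y_tY_0)$ satisfies $\rho_0(0)=a$ and
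$|\rho_0(t)|\le C(1+|t|)^{2H-2}$.
\end{lemma}

The next lemma is a special case of the classical Berry--Esseen theorem for
independent summands \cite[Section XVI.5]{F71}.

\begin{lemma}\label{lemBE}
Let $V=\sum_{j=1}^n\mu_j(1-N_j^2)$, where $\mu_j\ge0$ and $2\sum_j\mu_j^2=1$. Then
$\dK(V,N)\le C\sum_j\mu_j^3$ with an absolute constant $C$.
\end{lemma}

For a real symmetric matrix $A$, let $\|A\|_p$ be the $\ell^p$ norm of its vector of
eigenvalues. Then $\|A\|_2^2=\sum_{j,k}A_{jk}^2$ and $\|A\|_3\le\|A\|_2$. Recall that
$\|A+A'\|_p\le\|A\|_p+\|A'\|_p$ for $p\ge1$. Indeed, Jensen's inequality gives
$\sum_j|\langle Ae_j,e_j\rangle|^p\le\|A\|_p^p$ in every orthonormal basis $(e_j)$,
and one applies Minkowski's inequality in an eigenbasis of $A+A'$.

\section{Proof of Theorem~\ref{th1}}\label{sec3}

\subsection{Two traces of the stationary covariance matrix}

Let $r_k=\rho_0(kh)$, and let $T=(r_{j-k})_{1\le j,k\le n}$ be the covariance matrix
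of $(Y_h,\dots,Y_{nh})$. By Lemma~\ref{lemY},
\[
\tr T=na,\qquad |r_k|\le C(1+|k|)^{-\beta},\qquad 0<\sigma_B<\infty .
\]

\begin{lemma}\label{lemT}
We have $\big|\frac2n\|T\|_2^2-\sigma_B^2\big|\le C\eps_n$ and
$\|T\|_3^3\le Cn^{3/2}\eps_n$.
\end{lemma}

\begin{proof}
Counting the entries on each diagonal of $T$ and using $1<2\beta<2$, we get
\[
0\le\sigma_B^2-\frac2n\|T\|_2^2=2\sum_{k\in\mathbb Z}r_k^2\min\Big(\frac{|k|}n,1\Big)
\le\frac Cn\sum_{k=1}^nk^{1-2\beta}+C\sum_{k>n}k^{-2\beta}\le C\eps_n .
\]
Next, $T$ is positive semidefinite, and
$|xyz|\le\frac13(|xy|^{3/2}+|yz|^{3/2}+|zx|^{3/2})$ by the inequality of arithmetic
and geometric means. Hence, by symmetry in $j,k,l$,
\begin{equation}\label{amgm}
\|T\|_3^3=\tr T^3=\sum_{j,k,l=1}^nr_{j-k}r_{k-l}r_{l-j}
\le\sum_{j=1}^n\Big(\sum_{k=1}^n|r_{j-k}|^{3/2}\Big)^2
\le n\Big(\sum_{|k|<n}|r_k|^{3/2}\Big)^2 .
\end{equation}
Since $\frac34-\beta\ge0$ and $\frac34+\frac\beta2>1$, the last sum is at most
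\[
C\sum_{k=1}^nk^{-3\beta/2}\le Cn^{3/4-\beta}\sum_{k\ge1}k^{-3/4-\beta/2}
\le Cn^{3/4-\beta}.
\]
Therefore $\|T\|_3^3\le Cn^{5/2-2\beta}=Cn^{3/2}\eps_n$.
\end{proof}

\subsection{The Berry--Esseen bound for the moment estimator}

We prove the bound for any Gaussian sample whose covariance matrix is close to $T$.

\begin{proposition}\label{prop}
Let $(\xi_1,\dots,\xi_n)$ be a centered Gaussian vector with covariance matrix
$\Sigma=T+D$. Put $S=\frac1n\sum_j\xi_j^2$ and $\hat\theta=g^{-1}(S)$. Then
\[
\dK\big(\sqrt n(\hat\theta-\theta),\mathcal N\big)\le C\delta,
\qquad\text{where}\quad \delta=\eps_n+\frac{|\tr D|+\|D\|_2}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Since $\dK\le1$, we may assume that $\delta$ is smaller than a suitable constant
depending only on $\theta,H,h$. Note that $n^{-1/2}\le\delta$.

\emph{Step 1: diagonalization.} Put $b=\tr D/\sqrt n$ and
$\tau=\sqrt{2/n}\,\|\Sigma\|_2$. Lemma~\ref{lemT} and the triangle inequality give
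\begin{equation}\label{btau}
|b|+|\tau-\sigma_B|\le C\delta,
\end{equation}
so that $\tau\ge\sigma_B/2$. Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues
of $\Sigma$. Writing $\xi$ in an orthonormal eigenbasis, we may take
$nS=\sum_j\lambda_jN_j^2$. As $\sum_j\lambda_j=na+\tr D$,
\[
\sqrt n\,(S-a)=b-\tau V,\qquad
V=\sum_{j=1}^n\frac{\lambda_j}{\tau\sqrt n}\,(1-N_j^2).
\]
By the choice of $\tau$, Lemma~\ref{lemBE} applies to $V$. Together with
Lemma~\ref{lemT}, it yields
\begin{equation}\label{V}
\dK(V,N)\le\frac{C\|\Sigma\|_3^3}{n^{3/2}}
\le\frac{C\big(\|T\|_3+\|D\|_2\big)^3}{n^{3/2}}\le C(\eps_n+\delta^3)\le C\delta .
\end{equation}

\emph{Step 2: inversion of $g$.} Let
$F(z)=P\big(\sqrt n(\hat\theta-\theta)\le\sigma_1z\big)$. We must show that
$|F-\Phi|\le C\delta$ on $\R$. Put $M=\delta^{-1/3}$, and first let $|z|\le M$. Then
$\sigma_1|z|/\sqrt n\le\sigma_1\delta^{2/3}\le\theta/2$. Since $g$ is decreasing,
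\begin{equation}\label{F}
F(z)=P\Big(S\ge g\big(\theta+\tfrac{\sigma_1z}{\sqrt n}\big)\Big)=P\big(V\le x(z)\big),
\qquad
x(z)=\frac{b+\sqrt n\,\big[a-g\big(\theta+\frac{\sigma_1z}{\sqrt n}\big)\big]}{\tau}.
\end{equation}
We have $g(\theta)=a$ and $\sigma_1g'(\theta)=-\sigma_B$, so Taylor's formula gives
$\tau x(z)=b+\sigma_Bz+O(z^2/\sqrt n)$. By \eqref{btau},
\[
|x(z)-z|\le C\delta(1+z^2)\le C\delta^{1/3}\le1 .
\]
Now \eqref{V} and the mean value theorem give
\[
|F(z)-\Phi(z)|\le C\delta+|\Phi(x(z))-\Phi(z)|
\le C\delta+C\delta\,(1+z^2)\max_{|y-z|\le1}e^{-y^2/2}\le C\delta .
\]
Finally, $\Phi(-M)=1-\Phi(M)\le M^{-3}\,\E|N|^3\le C\delta$. The bound just proved,
at $z=\pm M$, shows that $F(-M)$ and $1-F(M)$ are also at most $C\delta$. Since $F$
and $\Phi$ are monotone, $|F(z)-\Phi(z)|\le C\delta$ for $|z|>M$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $q=e^{-\theta h}<1$. Since $X_{jh}=Y_{jh}-q^jY_0$, the vector
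$(X_h,\dots,X_{nh})$ has covariance matrix $T+D^X$, where
\[
D^X_{jk}=aq^{j+k}-q^jr_k-q^kr_j=O\big((jk)^{-\beta}\big).
\]
Hence
\begin{equation}\label{DX}
|\tr D^X|+\|D^X\|_2\le C\sum_{j\ge1}j^{-2\beta}\le C .
\end{equation}
So $\delta\le C\eps_n$ in Proposition~\ref{prop}, and \eqref{main} follows.
\end{proof}

\section{Proof of Theorem~\ref{th2} and Theorem~\ref{th3}}\label{sec4}

\subsection{The covariance matrix for a general noise}

Let $Q_{jk}=\E(Z_{jh}Z_{kh})-\E(X_{jh}X_{kh})$ for $1\le j,k\le n$. The vector
$(Z_h,\dots,Z_{nh})$ then has covariance matrix $T+D$ with $D=D^X+Q$.

\begin{proposition}\label{propQ}
Under Hypothesis~\ref{hyp},
\begin{equation}\label{Q}
Q_{jk}=\int_0^{kh}\!\!\int_0^{jh}e^{-\theta(jh-u)}e^{-\theta(kh-v)}\psi(u,v)
\,\dif u\,\dif v=O\big((jk)^{H-1}\big).
\end{equation}
\end{proposition}

\begin{proof}
The Riemann--Stieltjes sums for $Z_t=\int_0^te^{-\theta(t-u)}\dif G_u$ are jointly
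Gaussian and converge almost surely, hence in $L^2$. The same holds for $X_t$. By
Hypothesis~\ref{hyp}, the covariance of the increments of $G$ over two intervals $I$
and $J$ equals that for $B^H$ plus $\int_{I\times J}\psi$. This gives the identity in
\eqref{Q} for the sums, with step functions in place of the exponentials. We pass to
the limit by dominated convergence. The bound follows by splitting at $t/2$:
\[
\int_0^te^{-\theta(t-u)}u^{H-1}\dif u
\le e^{-\theta t/2}\,\frac{(t/2)^H}{H}+\frac{(t/2)^{H-1}}{\theta}\le Ct^{H-1}.
\qedhere
\]
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{th2}]
By \eqref{DX} and \eqref{Q},
\[
|\tr D|+\|D\|_2\le C\sum_{j=1}^nj^{2H-2}.
\]
If $H<\frac12$, this sum is bounded and $\delta\le Cn^{-1/2}$. If
$H\in(\frac12,\frac34)$, the sum is $O(n^{2H-1})$ and $\eps_n=o(n^{2H-3/2})$, so
$\delta\le Cn^{2H-3/2}$. In both cases Proposition~\ref{prop} gives the result.
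\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We keep the notation of the proof of Proposition~\ref{prop}, and write $c$ for
positive constants independent of $n$. Put $\eta_n=n^{2H-3/2}$. We have just seen
that $\delta\le C\eta_n\to0$ and $\eps_n=o(\eta_n)$. By Example~\ref{sub} and
\eqref{Q},
\[
Q_{jj}\le-H(2H-1)(2jh)^{2H-2}\Big(\frac{1-e^{-\theta h}}{\theta}\Big)^2
=-c\,j^{2H-2}.
\]
With \eqref{DX}, this gives $b\le-c\eta_n$ for large $n$. Also $\tau\to\sigma_B$ by
\eqref{btau}. Taking $z=0$ in \eqref{F} and using \eqref{V}, we obtain
\[
\dK\big(\sqrt n(\hat\theta_n-\theta),\mathcal N\big)\ge\tfrac12-F(0)
\ge\tfrac12-\Phi(b/\tau)-C(\eps_n+\delta^3)\ge c\eta_n-o(\eta_n).\qedhere
\]
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lemY}]
Let $U,U'$ be independent exponential variables with rate $\theta$. By \eqref{Y},
Fubini's theorem and the formula for $R^B$,
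\[
2\,\E(Y_{s+t}Y_s)=\E\big(|t+U'|^{2H}+|t-U|^{2H}-|t+U'-U|^{2H}\big)-|t|^{2H}.
\]
This does not depend on $s$, so the centered Gaussian process $Y$ is stationary. The
variable $L=U'-U$ has density $\frac\theta2e^{-\theta|x|}$, which is also the average
of the densities of $U'$ and $-U$. Hence
\[
\rho_0(t)=\tfrac12\big(\E|t+L|^{2H}-|t|^{2H}\big).
\]
In particular $\rho_0(0)=\frac12\Gamma(2H+1)\theta^{-2H}=a$, and $|\rho_0|\le a$ by
the Cauchy--Schwarz inequality. For all real $x$ we have
$\big||1+x|^{2H}-1-2Hx\big|\le Cx^2$. This is Taylor's formula for $|x|\le\frac12$,
and it holds term by term for $|x|>\frac12$. Taking $x=L/t$ and using $\E L=0$, we
get $|\rho_0(t)|\le C|t|^{2H-2}$ for $t\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemBE}]
We use the usual Fourier argument, which here needs no smoothing. Let
$\Lambda=\sum_j\mu_j^3$. We may assume that $\Lambda\le\frac1{64}$, so that every
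$\mu_j\le\frac14$. We have $\E e^{itV}=e^{\kappa(t)}$, where
\[
\kappa(t)=\sum_j\big(it\mu_j-\tfrac12\log(1+2it\mu_j)\big).
\]
Here $\kappa(0)=\kappa'(0)=0$, $\kappa''(0)=-1$ and $|\kappa'''|\le8\Lambda$. Hence
$|\kappa(t)+t^2/2|\le\frac43\Lambda|t|^3$ for all real $t$. Since $16\mu_j^2\le1$,
concavity of the logarithm gives
\[
\operatorname{Re}\kappa(t)=-\tfrac14\sum_j\log(1+4\mu_j^2t^2)
\le-\tfrac14\sum_j16\mu_j^2\log(1+t^2/4)=-2\log(1+t^2/4).
\]
Also $-t^2/2\le-2\log(1+t^2/4)$. As $|e^w-e^{w'}|\le|w-w'|\max(|e^w|,|e^{w'}|)$ for
complex $w,w'$, Fourier inversion yields
\[
\dK(V,N)\le\frac1{2\pi}\int_\R\frac{|e^{\kappa(t)}-e^{-t^2/2}|}{|t|}\,\dif t
\le\frac{2\Lambda}{3\pi}\int_\R\frac{t^2\,\dif t}{(1+t^2/4)^2}=\frac83\Lambda .
\qedhere
\]
\end{proof}

\end{document}
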